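\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage[comma,round]{natbib}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\spa}{\mathbb{S}}
\newcommand{\der}{\mathrm{d}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\bPhi}{\bar{\Phi}}

\theoremstyle{definition}\newtheorem{defi}{Definition}
\theoremstyle{plain}\newtheorem{theo}{Theorem}\newtheorem{prop}{Proposition}\newtheorem{lem}{Lemma}

\begin{document}

\title{Sharp bounds for long-range dependence in extremal skew-$t$ processes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The extremal-$t$ process remains dependent at large distances. We study how much of this dependence can be removed by skewing it with $m$ hidden truncated normal variables, where $m=1$ gives the extremal skew-$t$ process. Suppose that the spatial dimension exceeds $m$. For non-negative extension parameters and any continuous slant function, every sphere has two antipodal sites that are at least as dependent as under the extremal-$t$ process with $m$ more degrees of freedom. This bound is sharp. On a lattice box of side $L$, for any slant function, the average tail dependence coefficient is at least of order $L^{-m}$, and this order is attained. Here we assume that neighbouring sites are uniformly dependent, and either that the extension parameters are non-negative or that the Gaussian correlations of neighbours stay away from $\pm1$. When both alternatives fail, one hidden variable is enough to remove long-range dependence. For any degrees of freedom and in any dimension, we construct an extremal skew-$t$ process, with a non-stationary Gaussian component, whose tail dependence decays exponentially and uniformly in space.
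\end{abstract}

\section{Introduction}

Max-stable processes describe the limiting behaviour of pointwise maxima of random fields, and they are standard models for spatial extremes. Let $\spa\subseteq\R^k$ and $\nu>0$. Following \citet{dehaan1984} and \citet{schlather2002}, a max-stable process with $\nu$-Fr\'echet margins is given by
\begin{equation}\label{eq:U}
U(s)=\max_{i\geq1}R_i\,W_i(s)^{1/\nu},\qquad s\in\spa,
\end{equation}
where the $R_i$ form a Poisson process on $(0,\infty)$ with intensity $\nu r^{-\nu-1}$, and the $W_i$ are independent copies of a non-negative process $W$ with unit mean, independent of the $R_i$. For a finite set $A\subset\spa$ and $x>0$,
$$
\Pr\{U(s)\leq x,\ s\in A\}=\exp\{-\theta(A)x^{-\nu}\},\qquad \theta(A)=\E\max_{s\in A}W(s).
$$
The extremal coefficient $\theta(A)$ is the effective number of independent sites in $A$. For two sites we write $\theta(s,t)$, and we also use the tail dependence coefficient
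$$
\chi(s,t)=2-\theta(s,t)=\E\min\{W(s),W(t)\}.
$$
This vanishes exactly when $U(s)$ and $U(t)$ are independent. Over a large region one usually wants $\chi(s,t)$ to be appreciable for nearby sites and negligible for distant ones. For stationary processes the decay of $\chi$ characterises mixing \citep{stoev2008,kabluchko2010}, and without stationarity it still controls the $\beta$-mixing coefficients \citep{dombry2012}.

The extremal-$t$ process \citep{opitz2013} takes $W$ proportional to $X_+^\nu$, where $X$ is a standard Gaussian process and $x_+=\max(x,0)$. Its extremal coefficient stays below $2$ when the correlation of $X$ vanishes. The usual remedies are to restrict $W$ to a random set \citep{schlather2002,davison2012}, or to use the Brown--Resnick process instead \citep{kabluchko2009}. \citet{beranger2017} replaced $X$ by a skew-normal process whose slant varies over space, and obtained the non-stationary extremal skew-$t$ process. They found numerically that its extremal coefficient can approach $2$ at large distances, and they left its mixing properties open. Later work has developed simulation and inference \citep{beranger2021}, together with skewed Brown--Resnick and truncated extremal-$t$ variants \citep{zhong2024}. For a single pair of sites, the coefficient $\chi$ of the skew-$t$ distribution is known explicitly and is positive \citep{fung2010,padoan2011}. However, it can be made arbitrarily small by the choice of slant parameters. To our knowledge, no bound is available that holds over a region for all slant functions.

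In this paper we obtain such bounds and show that they are sharp. We allow $m\geq1$ hidden skewing variables, so that the results also cover the natural enlargement of the model. There are three main results.

First, suppose that $m<k$, that the extension parameters are non-negative and that the slant function is continuous. Then every sphere in $\spa$ has an antipodal pair whose extremal coefficient is at most that of the extremal-$t$ process with $\nu+m$ degrees of freedom. No smaller number can replace $\nu+m$. In this sense, skewing a planar process with one hidden variable is worth exactly one degree of freedom.

Second, suppose that $\chi$ is bounded away from zero for neighbouring lattice sites. Suppose also that the extension parameters are non-negative, or that the correlations of $X$ between neighbours stay away from $\pm1$. Then, for any slant function, a box of side $L$ contains only $O(L^m)$ pairwise nearly independent sites, and the average of $\chi$ over the box is at least of order $L^{-m}$. Both orders are attained when $m\leq k$.

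Third, we show that the case left open by the second result behaves differently. Using one hidden variable, a negative extension parameter and a non-stationary $X$, we construct a process on $\R^k$ for which $\chi(s,t)$ lies between two exponentially decreasing functions of $\|s-t\|$. This holds for every fixed $\nu$ and $k$.

The paper is arranged as follows. Section \ref{sec:prelim} defines the processes, and explains when the limit observed by \citet{beranger2017} occurs. Section \ref{sec:compare} gives the comparison with the extremal-$t$ process, Section \ref{sec:regions} the bounds over large regions, and Section \ref{sec:short} the process with short-range dependence. A Discussion follows, and the proofs are in the Appendix.

\section{Preliminary results on skew-normal spectral processes}\label{sec:prelim}

Section \ref{sec:model} introduces the model, and Section \ref{sec:signs} reduces the study of $\chi$ to that of the signs of the spectral process. Throughout, $N$ is a standard normal variable, independent of all other variables, with density $\phi$ and survival function $\bPhi$. We write $\Psi(\cdot;\nu)$ for the $t$ distribution function. Inequalities between vectors are componentwise. The letters $c$ and $C$ denote positive constants that may change from line to line, and that never depend on the sites or on the size of the region.

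\subsection{Skewing with several hidden variables}\label{sec:model}

\begin{defi}\label{def:model}
Let $\{X(s)\}_{s\in\spa}$ be a Gaussian process with zero mean, unit variance and correlation function $\rho(s,t)$. Let $\Gamma$ be a positive definite $m\times m$ correlation matrix, and let $\tau\in\R^m$. Independently of $X$, let $T$ be a $\mathcal{N}_m(0,\Gamma)$ vector conditioned on $T+\tau>0$. For a function $a:\spa\to\R^m$, set
\begin{equation}\label{eq:Y}
Y(s)=X(s)-a(s)^\top T,\qquad \mu(s)=\E\,Y(s)_+^\nu,\qquad W(s)=Y(s)_+^\nu/\mu(s).
\end{equation}
We call the process \eqref{eq:U} an extremal skew-$t$ process with $m$ hidden variables, {\it slant function} $a$ and {\it extension parameter} $\tau$.
\end{defi}

The finite-dimensional distributions of $Y$ are unified skew-normal \citep{arellano2006}. Multiplying $Y(s)$ by a positive function of $s$ does not change $W$. Hence the skew-normal process in Definition 2 of \citet{beranger2017} corresponds to $m=1$, a stationary $X$, and
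$$
a(s)=-\delta(s)/\{1-\delta(s)^2\}^{1/2},\qquad \tau=\varepsilon,
$$
where $\delta(s)$ and $\varepsilon$ are their parameters. Large positive values of $a(s)$ therefore mean strong negative skewness. Their construction by conditioning also has the form \eqref{eq:Y}, as one sees by regressing the field on the conditioning variable.

Note that $\rho$ is the correlation of the Gaussian component, rather than the skew-normal scale matrix $\bar\Omega$. Note also that one may instead prescribe the skew-normal slant vector $\alpha$ separately for each set of sites. As $\alpha$ changes under marginalisation, the resulting distributions need not be the margins of one process. Our results concern the processes of Definition \ref{def:model}.

\subsection{Tail dependence and sign probabilities}\label{sec:signs}

Define
$$
p(s)=\Pr\{Y(s)>0\},\qquad p(s,t)=\Pr\{Y(s)>0,Y(t)>0\},\qquad r(s,t)=\frac{p(s,t)}{\max\{p(s),p(t)\}}.
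$$
The next result shows that $\chi$ is small exactly when $r$ is small, however extreme the skewness.

\begin{prop}\label{pro:signs}
There are positive constants $c$ and $K$, depending only on $\nu$, such that for all $s,t\in\spa$,
$$
\E\,W(s)^2\leq K/p(s),\qquad c\,r(s,t)^{1+2\nu}\leq\chi(s,t)\leq\{K\,r(s,t)\}^{1/2}.
$$
Proof in Appendix \ref{ap:signs}.
\end{prop}

This allows us to identify when the extremal coefficient tends to $2$ away from a fixed site.

\begin{prop}\label{pro:point}
Let $m=1$, fix $s\in\spa$, and let $t_1,t_2,\ldots$ be sites with $\limsup_n|\rho(s,t_n)|<1$. Then $\theta(s,t_n)\to2$ if and only if $\tau\leq0$ and $a(t_n)\to+\infty$, that is, $\delta(t_n)\to-1$.

Proof in Appendix \ref{ap:point}.
\end{prop}

Independence in the limit thus arises from a growing difference between the slants at the two sites. For uniform decay of $\chi$, the distant sites must also become independent of each other. The next two sections show that this is a much stronger requirement.

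\section{Comparison with the extremal-$t$ process}\label{sec:compare}

For $\beta>0$, the extremal-$t$ process with $\beta$ degrees of freedom that is built from $X$ has extremal coefficients
$$
\theta_\beta(A)=\frac{\E\max_{s\in A}X(s)_+^\beta}{\E N_+^\beta},\qquad
\theta_\beta(s,t)=2\Psi\left(\sqrt{(\beta+1)\frac{1-\rho(s,t)}{1+\rho(s,t)}};\ \beta+1\right)
$$
\citep{opitz2013}. The contribution of the slant function alone is measured by
$$
\theta^\circ(A)=\E\max_{s\in A}\frac{\{N-a(s)^\top T\}_+^\nu}{\mu(s)},
$$
which is the extremal coefficient obtained by setting $\rho\equiv1$ in Definition \ref{def:model}.

\begin{theo}[One degree of freedom per hidden variable]\label{teo:compare}
Let $\tau\geq0$.
\begin{enumerate}
\item For every finite $A\subset\spa$,
$$
\theta(A)\leq\theta_{\nu+m}(A)\,\theta^\circ(A).
$$
In particular, $\theta(A)\leq\theta_{\nu+m}(A)$ if $a$ is constant on $A$.
\item If $m<k$ and $a$ is continuous, then every $(k-1)$-dimensional sphere contained in $\spa$ has antipodal points $s,t$ with $\theta(s,t)\leq\theta_{\nu+m}(s,t)$.
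\item If $\tau=0$ and $a\equiv(\lambda,\ldots,\lambda)^\top$, then $\theta(A)\to\theta_{\nu+m}(A)$ as $\lambda\to+\infty$, for every finite $A$.
\end{enumerate}
Proof in Appendix \ref{ap:compare}.
\end{theo}

As a consequence, let $\spa=\R^k$ with $m<k$, and let $X$ be isotropic with correlation $\rho(h)$ at distance $h$. Then for every $h>0$,
\begin{equation}\label{eq:supinf}
\sup_{a,\,\tau}\ \inf_{\|s-t\|=h}\theta(s,t)=2\Psi\left(\sqrt{(\nu+m+1)\frac{1-\rho(h)}{1+\rho(h)}};\ \nu+m+1\right),
\end{equation}
where the supremum is over all continuous slant functions and all $\tau\geq0$.

For example, take $k=2$ and $m=\nu=1$, and consider a distance at which $\rho(h)=0$. The model without skewness has $\theta=1+1/\sqrt2\approx1.707$. By \eqref{eq:supinf}, skewing can raise the smallest extremal coefficient at this distance towards $3/2+1/\pi\approx1.818$, and no further.

Part 3 also has a consequence for inference. As a constant negative skewness becomes strong, the extremal coefficients of every order approach those of an extremal-$t$ process. Methods based only on extremal coefficients then confuse skewness with additional degrees of freedom.

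\section{Dependence over large regions}\label{sec:regions}

Theorem \ref{teo:compare} finds one dependent pair on each sphere. We now count such pairs, allowing arbitrary slant functions and extension parameters of either sign. Suppose that $\spa$ contains the lattice $\{0,1,2,\ldots\}^k$, and let $\spa_L=\{0,\ldots,L\}^k$. Two lattice sites are {\it neighbours} if they are at distance one. We say that $U$ is {\it locally dependent} if, for some $\chi_0>0$,
$$
\chi(s,t)\geq\chi_0\qquad\text{for all neighbours } s,t.
$$
This excludes models that achieve long-range independence by also losing their short-range dependence.

\begin{theo}[Long-range dependence]\label{teo:regions}
Let $U$ be locally dependent, and assume at least one of the following:
\begin{itemize}
\item[(a)] $\tau\geq0$;
\item[(b)] there is $\rho_0<1$ such that $|\rho(s,t)|\leq\rho_0$ for all neighbours $s,t$.
\end{itemize}
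Then there are constants $c,C>0$, depending on the process, such that the following hold for all $L\geq2$.
\begin{enumerate}
\item Any set of more than $CL^m$ sites of $\spa_L$ contains two distinct sites with $\chi(s,t)\geq c$.
\item A proportion of at least $cL^{-m}$ of the pairs $(s,t)\in\spa_L^2$ have $\chi(s,t)\geq c$, and
$$
\bar\chi_L:=\frac{1}{|\spa_L|^2}\sum_{s,t\in\spa_L}\chi(s,t)\geq cL^{-m}.
$$
\item Under (a), $\theta(\spa_L)\leq CL^m(\log L)^{(\nu+m)/2}$.
\item If $m=1$ and $\tau\neq0$, then parts 1 and 2 hold with $L^m$ and $L^{-m}$ replaced by $1$.
\end{enumerate}
Proof in Appendix \ref{ap:regions}.
\end{theo}

Condition (b) holds for every stationary $X$ with $|\rho|<1$ at non-zero lags. It therefore covers the power-exponential models in Definition 2 of \citet{beranger2017}, for all values of their parameters. When $m<k$, we can apply part 1 to a grid with spacing of order $L^{1-m/k}$. This gives arbitrarily distant pairs with $\chi(s,t)\geq c$, so $\chi$ cannot decay uniformly with distance.

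The quantity $\bar\chi_L$ has a direct statistical meaning. For a level $x>0$ and $y=x^{-\nu}$, the indicators of $\{U(s)>x\}$ and $\{U(t)>x\}$ have covariance $e^{-2y}\{e^{y\chi(s,t)}-1\}$. The proportion of sites in $\spa_L$ that exceed $x$ therefore has variance of the same order as $\bar\chi_L$. For a planar process with $m=1$ that satisfies the assumptions of the theorem, this variance is at least of order $L^{-1}$, compared with $L^{-2}$ under short-range dependence. If $\tau\neq0$, it does not tend to zero at all.

Exponential slant functions show that the orders in parts 1--3 cannot be improved when $m<k$, including the power of the logarithm.

\begin{prop}\label{pro:attain}
Let $\spa=[0,\infty)^k$, $m\leq k$, $\tau=0$, $\rho\geq0$ and $a(s)=(e^{s_1},\ldots,e^{s_m})^\top$. Then $U$ is locally dependent and
\begin{equation}\label{eq:attain}
\chi(s,t)\leq C\exp\Big(-\frac14\sum_{i=1}^m|s_i-t_i|\Big).
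\end{equation}
Hence $\bar\chi_L\leq CL^{-m}$, and for each $\eta>0$ there is $c_\eta>0$ such that $\spa_L$ contains at least $c_\eta L^m$ sites with pairwise $\chi<\eta$. If also $m<k$, and $\rho(s,t)\leq\rho_0<1$ for all distinct lattice sites, then
$$
\theta(\spa_L)\geq cL^m(\log L)^{(\nu+m)/2}.
$$
Proof in Appendix \ref{ap:attain}.
\end{prop}

For $m=k$ the bound \eqref{eq:attain} decays in every direction. On $[0,\infty)^k$, and under (a) or (b), the smallest number of hidden variables that can combine local dependence with uniform decay of $\chi$ is therefore exactly $k$.

\section{An extremal skew-$t$ process with short-range dependence}\label{sec:short}

For $m=1$ and $k\geq2$, Theorem \ref{teo:regions} leaves only one way to combine local dependence with uniform decay. The extension parameter must be negative, and $|\rho(s,t)|$ must come arbitrarily close to one for neighbouring sites. We now construct such a process.

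Let $B$ be a zero-mean Gaussian process on $\R^k$ with $B(0)=0$ and variogram $\gamma(s-t)=\Var\{B(s)-B(t)\}$. We assume that $\gamma$ is {\it subadditive}, so that $\gamma(h+h')\leq\gamma(h)+\gamma(h')$. Examples are $\gamma(h)=(\|h\|/\lambda)^\xi$ with $\lambda>0$ and $0<\xi\leq1$. Let $N_0$ be standard normal and independent of $B$.

\begin{theo}[Short-range dependence]\label{teo:short}
Let $\gamma$ be a subadditive variogram on $\spa=\R^k$. In Definition \ref{def:model}, take $m=1$, $\tau=-1$ and
$$
X(s)=\frac{N_0+B(s)}{\{1+\gamma(s)\}^{1/2}},\qquad a(s)=\{1+\gamma(s)\}^{1/2}.
$$
Then, with constants depending only on $\nu$,
$$
c\,e^{-C\gamma(s-t)}\leq\chi(s,t)\leq C\,e^{-\gamma(s-t)/16},\qquad s,t\in\R^k.
$$
Proof in Appendix \ref{ap:short}.
\end{theo}

Up to scaling, the spectral process is $N_0+B(s)-\{1+\gamma(s)\}T$. Subtracting a multiple of the variance from a Gaussian process is the device used for Brown--Resnick processes by \citet{kabluchko2009}. Here the multiple is the hidden variable, and the power $\nu$ stays fixed. The finite-dimensional distributions of $Y$ are extended skew-normal, so that $U$ has the extremal skew-$t$ distributions of \citet{beranger2017}. The only departure from their Definition 2 is that $X$ is not stationary.

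For $\gamma(h)=\|h\|$ the process has continuous sample paths and is locally dependent, and $\bar\chi_L$ is of order $L^{-k}$. For disjoint finite sets $A_1,A_2$, the $\beta$-mixing coefficient of a sample-continuous max-stable process is at most $4\sum_{s\in A_1}\sum_{t\in A_2}\chi(s,t)$ \citep[Corollary 2.2]{dombry2012}. In this example it is therefore at most
$$
C\sum_{s\in A_1}\sum_{t\in A_2}e^{-\|s-t\|/16}.
$$
The example shows that Theorem \ref{teo:regions} fails when both (a) and (b) are dropped. Since its correlation $\rho$ is positive, it also shows that the condition $\tau\geq0$ cannot be dropped from part 2 of Theorem \ref{teo:compare}.

\section{Discussion}

A slant function can make a given pair of sites almost independent, but its effect over a region is limited by the number of hidden variables. For a planar model with one hidden variable, a continuous slant and $\tau\geq0$, the gain for the most dependent pair at each distance is at most one degree of freedom. Our results give two ways to obtain short-range dependence within the skew-normal framework. One is to use as many hidden variables as there are spatial dimensions. The other is to combine a negative extension parameter with a Gaussian component whose range increases along with the skewness.

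The orders in Theorem \ref{teo:regions} are attained at $\tau=0$. We have not determined the best order for a given $\tau\neq0$ when $m\geq2$. It would also be useful to assess the model of Section \ref{sec:short} on data, since it needs only a variogram, an origin and a value of $\nu$.

\appendix
\section{Proofs}

Let $P$ be the distribution of $T$. Its density $f(v)$ is proportional to $\exp(-v^\top\Gamma^{-1}v/2)$ on $\{v>-\tau\}$ and is zero elsewhere, so it is log-concave. We use the following standard facts about log-concave densities. For (F1), (F3) and (F4) see \citet[Section 5]{lovasz2007}, and for (F2) see \citet[Ch.~4]{barlow1975}.
\begin{itemize}
\item[(F1)] Log-concavity is preserved by surjective linear maps and by conditioning on convex sets.
\item[(F2)] A positive log-concave variable $V$ with mean one has $\E V^n\leq n!$ for $n=1,2,\ldots$.
\item[(F3)] A log-concave density on $\R$ with unit variance is bounded by $1$, and it gives probability at least $1/e$ to each side of its mean.
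\item[(F4)] A log-concave density on $\R^m$ with zero mean and identity covariance is bounded below on $\{\|v\|<1/9\}$ by a positive constant depending only on $m$.
\end{itemize}
We also use the inequality of \citet{slepian1962}: for a standard Gaussian vector, the probabilities of lower orthants and of upper orthants do not decrease when the correlations increase.

\subsection{Proof of Proposition \ref{pro:signs}}\label{ap:signs}

Let $\sigma(s)=\E\{Y(s)\mid Y(s)>0\}$, and let $V$ have the distribution of $Y(s)/\sigma(s)$ given $Y(s)>0$. Then $V$ has mean one, and it is log-concave by (F1). We claim that
\begin{equation}\label{eq:smallball}
\Pr(V\leq\eta)\leq4\eta^{1/2},\qquad \eta>0.
\end{equation}
We may assume that $\eta\leq1/16$. If $\Var(V)\geq\eta$, then the density of $V$ is at most $\eta^{-1/2}$ by (F3), which gives the claim. Otherwise, Chebyshev's inequality bounds the probability by $\eta/(1-\eta)^2\leq4\eta$.

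Taking $\eta=1/64$ gives $\E V^\nu\geq64^{-\nu}/2$. By (F2), $\E V^\nu$ and $\E V^{2\nu}$ are bounded above in terms of $\nu$. Since $\mu(s)=p(s)\sigma(s)^\nu\E V^\nu$, we obtain
$$
\E\,W(s)^2=\frac{\E V^{2\nu}}{p(s)(\E V^\nu)^2}\leq\frac{K}{p(s)}.
$$

Now assume that $p(s)\geq p(t)$, and write $r=r(s,t)=p(s,t)/p(s)$. By the Cauchy--Schwarz inequality,
$$
\chi(s,t)\leq\E\big[W(s)1\{Y(s)>0,Y(t)>0\}\big]\leq(Kr)^{1/2}.
$$
For the lower bound we may assume that $r>0$. Put $\eta=(r/16)^2$. By \eqref{eq:smallball}, each of the events $\{0<Y(s)\leq\eta\sigma(s)\}$ and $\{0<Y(t)\leq\eta\sigma(t)\}$ has probability at most $rp(s)/4=p(s,t)/4$. Hence, with probability at least $p(s,t)/2$, both $Y(s)>\eta\sigma(s)$ and $Y(t)>\eta\sigma(t)$. On this event $\min\{W(s),W(t)\}\geq c\eta^\nu/p(s)$. It follows that $\chi(s,t)\geq c\,r^{1+2\nu}$. \qed

\subsection{Proof of Proposition \ref{pro:point}}\label{ap:point}

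We have $p(t)=\E\bPhi\{a(t)T\}$. This is a positive and continuous function of $a(t)$. Its limit at $-\infty$ is $\Pr(T>0)>0$, and its limit at $+\infty$ is $\Pr(T<0)$. Hence $p(t_n)\to0$ if and only if $\tau\leq0$ and $a(t_n)\to+\infty$. In that case $r(s,t_n)\leq p(t_n)/p(s)\to0$, and Proposition \ref{pro:signs} gives $\theta(s,t_n)\to2$.

Otherwise, there are $\eta>0$ and $\rho_0<1$ such that $p(t_n)\geq2\eta$ and $|\rho(s,t_n)|\leq\rho_0$ along a subsequence. Choose $b$ with $\Pr(|N|>b)+\Pr(|T|>b)\leq\eta$. The event $\{Y(t_n)>0,\ |X(t_n)|\leq b,\ |T|\leq b\}$ then has probability at least $\eta$. On this event,
$$
\Pr\{Y(s)>0\mid X(t_n),T\}\geq\bPhi\left\{\frac{(1+|a(s)|)\,b}{(1-\rho_0^2)^{1/2}}\right\}.
$$
Thus $r(s,t_n)\geq p(s,t_n)$ stays away from zero along the subsequence. By Proposition \ref{pro:signs}, so does $\chi(s,t_n)$. \qed

\subsection{Proof of Theorem \ref{teo:compare}}\label{ap:compare}

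Let $M=\max_{s\in A}X(s)$ and $\beta=\nu+m$. Define
$$
w_s(x,v)=\frac{\{x-a(s)^\top v\}_+^\nu}{\mu(s)},\qquad g(x)=\E\max_{s\in A}w_s(x,T).
$$
Each $w_s$ is non-decreasing in $x$, and $M$ is independent of $T$. Therefore
\begin{equation}\label{eq:gM}
\theta(A)\leq\E g(M),\qquad \theta^\circ(A)=\E g(N).
\end{equation}
Since $\tau\geq0$, the inequality $xv>-\tau$ implies $x'v>-\tau$ for $0<x'<x$. Hence
\begin{equation}\label{eq:radial}
x\mapsto f(xv)\ \text{ is non-increasing on $(0,\infty)$, for every } v\in\R^m.
\end{equation}
For $x>0$, a change of variables gives
$$
g(x)=x^{\beta}\int_{\R^m}\max_{s\in A}w_s(1,v)\,f(xv)\,\der v.
$$
So $g(x)/x^\beta$ is non-increasing on $(0,\infty)$.

Next, $M$ has a density $\phi(x)J(x)$ with $J$ bounded and non-decreasing. This fact is known \citep[Section 3]{cck2015}, and we recall the argument. After repeated variables are removed, ties among the $X(s)$ have probability zero. Conditioning on the variable that attains the maximum gives
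$$
J(x)=\sum_{s\in A}\Pr\big[X(t)-\rho(s,t)X(s)\leq\{1-\rho(s,t)\}x,\ t\in A\setminus\{s\}\big].
$$
Every term is non-decreasing in $x$.

Set $\Delta(x)=g(x)/\E g(N)-x_+^\beta/\E N_+^\beta$. Then $\E\Delta(N)=0$ and $\Delta\geq0$ on $(-\infty,0]$, while $\Delta(x)/x^\beta$ is non-increasing on $(0,\infty)$. So there is $x_0\in[0,\infty]$ such that $\Delta(x)\geq0$ for $x<x_0$ and $\Delta(x)\leq0$ for $x>x_0$. Reading $J(\infty)$ as a limit, we obtain
$$
\E\Delta(M)=\E\big[\Delta(N)\{J(N)-J(x_0)\}\big]\leq0.
$$
This says that $\E g(M)\leq\theta_\beta(A)\,\E g(N)$, and \eqref{eq:gM} gives the inequality in part 1. If $a$ is constant on $A$, then $\theta^\circ(A)=1$.

For part 2 we use the Borsuk--Ulam theorem: a continuous map from a $(k-1)$-dimensional sphere to $\R^m$, with $m\leq k-1$, takes the same value at some antipodal pair \citep[Ch.~2]{matousek2003}. Apply it to $a$, and then apply part 1 to the resulting pair.

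For part 3, let $S=T_1+\cdots+T_m$, so that $\theta(A)=\E(M-\lambda S)_+^\nu/\E(N-\lambda S)_+^\nu$. For each $x\in\R$,
$$
\lambda^m\,\E(x-\lambda S)_+^\nu=\int_{v>0}(x-v_1-\cdots-v_m)_+^\nu\,f(v/\lambda)\,\der v.
$$
As $\lambda\to\infty$, the density $f(v/\lambda)$ increases to a positive constant. The integral therefore increases to $c\,x_+^{\nu+m}$, with $c$ independent of $x$. Monotone convergence in the numerator and the denominator completes the proof. \qed

\subsection{Proof of Theorem \ref{teo:regions}}\label{ap:regions}

We associate a half-space of $\R^m$ with each site, and we show that any large collection of these half-spaces contains some that overlap substantially. Half-spaces are closed, and $\R^m$ itself is counted as one. The half-space depth of \citet{tukey1975} is
$$
D(v)=\inf\{P(H): H\text{ is a half-space containing } v\}.
$$
The next lemma is a truncated normal analogue of the estimate of \citet{barany1988} for the volume covered by the small caps of a polytope.

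\begin{lem}\label{lem:depth}
There is a constant $C$, depending only on $\Gamma$ and $\tau$, such that
$$
\int D^{\epsilon-1}\,\der P\leq C\epsilon^{-m},\qquad 0<\epsilon\leq1.
$$
\end{lem}

\begin{proof}
Fix $v>-\tau$, and put $y=v+\tau$ and $b=\Gamma^{-1}v$. Define
$$
Q=\{h\in\R^m:|h_i|<\min(1,y_i)\text{ for all }i\},\qquad Q'=\{h\in Q:|b^\top h|\leq1\}.
$$
If $h$ is uniform on $Q$ and $b\neq0$, then $b^\top h$ has a symmetric log-concave density. This density is non-increasing on $(0,\infty)$ and vanishes beyond $\|b\|_1$. Hence $\mathrm{vol}(Q')\geq\mathrm{vol}(Q)/(1+\|b\|_1)$, which is also true for $b=0$.

For $h\in Q'$ we have $v+h>-\tau$ and
$$
f(v+h)=f(v)\exp(-b^\top h-h^\top\Gamma^{-1}h/2)\geq cf(v).
$$
As $Q'$ is symmetric, a half-space containing $v$ contains at least half of the volume of $v+Q'$. Using $1+\|b\|_1\leq C\prod_i(1+y_i)$, we obtain
$$
D(v)\geq cf(v)\prod_{i=1}^m\frac{\min(1,y_i)}{1+y_i}.
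$$
Finally, $f(v)\leq Ce^{-c\|y\|^2}$, and so
$$
\int D^{\epsilon-1}\,\der P\leq C\left\{\int_0^\infty(1+z)\min(1,z)^{\epsilon-1}e^{-c\epsilon z^2}\,\der z\right\}^m
\leq C\left(\frac2\epsilon+\frac1{c\epsilon}\right)^m,
$$
where the last step splits the integral at $z=1$.
\end{proof}

\noindent{\it Step 1: the probabilities $p(s)$ decrease at most exponentially.} By Proposition \ref{pro:signs}, neighbours satisfy $r(s,t)\geq r_0:=\chi_0^2/K$. In particular $p(t)\geq r_0\,p(s)$. Every site of $\spa_L$ is at most $kL$ steps from the origin, so
\begin{equation}\label{eq:pmin}
p(s)\geq p(0)\,r_0^{kL}\geq e^{-CL},\qquad s\in\spa_L.
\end{equation}

\medskip
\noindent{\it Step 2: reduction to half-spaces.} We claim that there is $u>0$ such that the half-spaces $H_s=\{v:a(s)^\top v\leq u\}$ satisfy
\begin{equation}\label{eq:half}
P(H_s)\geq c\,p(s)\qquad\text{for all lattice sites } s.
\end{equation}
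Under (a), take $u=1$. By \eqref{eq:radial} and a change of variables, $\Pr\{a(s)^\top T\leq x\}\leq x^mP(H_s)$ for $x\geq1$. Hence $p(s)\leq P(H_s)\,\E\max(1,N)^m$.

Under (b), let $t$ be a neighbour of $s$, and write $\rho=\rho(s,t)$. Choose $b>0$ with $4\bPhi(b)\leq r_0/2$. The residual $X(s)-\rho X(t)$ is independent of $Y(t)$ and has variance at most one. Therefore
$$
\Pr\{Y(t)>0,\ |X(s)-\rho X(t)|>b\}\leq2\bPhi(b)\,p(t),
$$
and the same holds with $s$ and $t$ exchanged. Since $p(s,t)\geq r_0\max\{p(s),p(t)\}$, the event
$$
\{Y(s)>0,\quad |X(s)-\rho X(t)|\leq b,\quad |X(t)-\rho X(s)|\leq b\}
$$
has probability at least $r_0\,p(s)/2$. On this event $|X(s)|\leq b+\rho_0(b+\rho_0|X(s)|)$, so that $a(s)^\top T<X(s)\leq b/(1-\rho_0)$. This proves \eqref{eq:half} with $u=b/(1-\rho_0)$.

\medskip
\noindent{\it Step 3: proof of part 1.} The distribution $P_s=P(\,\cdot\mid H_s)$ has a log-concave density. Let $z_s$ and $\Sigma_s$ be its mean and covariance matrix, and define
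$$
E_s=\{v\in H_s:\|\Sigma_s^{-1/2}(v-z_s)\|<1/9\}.
$$
By (F4), $P_s(E_s)\geq c$. In the standardised coordinates $\Sigma_s^{-1/2}(v-z_s)$, a half-space that meets $E_s$ contains all points whose projection on some unit vector is at most $-1/9$. Applying (F3) to this projection gives
\begin{equation}\label{eq:core}
P_s(H)\geq1/e-1/9>1/4\qquad\text{for every half-space $H$ that meets } E_s.
\end{equation}

Take $\epsilon=1/L$. On $E_s$ we have $D\leq P(H_s)$. By \eqref{eq:pmin} and \eqref{eq:half}, there is $c_1>0$ such that
\begin{equation}\label{eq:weight}
\int_{E_s}D^{\epsilon-1}\,\der P\geq P_s(E_s)\,P(H_s)^{\epsilon}\geq c_1,\qquad s\in\spa_L.
\end{equation}
By Lemma \ref{lem:depth}, the integral over all of $\R^m$ is at most $C_1L^m$ for some constant $C_1$. Hence, if $A\subseteq\spa_L$ has more than $2C_1L^m/c_1$ elements, some point lies in $E_s$ for three different sites $s\in A$.

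The sum of the three corresponding variables $X(s)$ has non-negative variance. So two of these sites, say $s$ and $t$, have $\rho(s,t)\geq-1/2$. By Slepian's inequality, $\Pr\{X(s)>u,X(t)>u\}\geq c$. Moreover, $H_t$ meets $E_s$ and $H_s$ meets $E_t$, so \eqref{eq:core} gives $P(H_s\cap H_t)\geq\max\{P(H_s),P(H_t)\}/4$. Using \eqref{eq:half} again,
$$
p(s,t)\geq\Pr\{X(s)>u,X(t)>u\}\,P(H_s\cap H_t)\geq c\max\{p(s),p(t)\}.
$$
Proposition \ref{pro:signs} now gives $\chi(s,t)\geq c$.

\medskip
\noindent{\it Step 4: proof of part 2.} Join two distinct sites of $\spa_L$ when $\chi(s,t)\geq c$, with $c\leq1$ as in part 1. By Tur\'an's theorem, a graph on $n$ vertices whose independent sets have size at most $n_0$ has average degree at least $n/n_0-1$ \citep[see][]{alon2016}. Here $n=|\spa_L|$ and $n_0=CL^m$. Including the pairs with $s=t$, for which $\chi=1$, at least $n^2/n_0$ ordered pairs have $\chi(s,t)\geq c$. Both assertions follow after decreasing $c$.

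\medskip
\noindent{\it Step 5: proof of part 3.} We use the notation of Appendix \ref{ap:compare} with $A=\spa_L$. Let $\epsilon=1/L$ and $q=1/(1-\epsilon)\in(1,2]$, and fix $v>-\tau$. The event $\{X(s)\geq1,\ a(s)^\top T\leq a(s)^\top v\}$ has probability at least $\bPhi(1)D(v)$, and on it $W(s)\geq w_s(1,v)$. By H\"older's inequality and Proposition \ref{pro:signs},
$$
\bPhi(1)D(v)\,w_s(1,v)^q\leq\E\,W(s)^q\leq\{\E\,W(s)\}^{2-q}\{\E\,W(s)^2\}^{q-1}\leq\{K/p(s)\}^{q-1}.
$$
As $(q-1)/q=\epsilon$, the bound \eqref{eq:pmin} gives $w_s(1,v)\leq CD(v)^{\epsilon-1}$ for all $s\in\spa_L$. Lemma \ref{lem:depth} then gives $g(1)\leq CL^m$. Since $g$ is non-decreasing and $g(x)/x^{\nu+m}$ is non-increasing on $(0,\infty)$,
$$
\theta(\spa_L)\leq\E g(M)\leq g(1)\,\E\max(1,M)^{\nu+m}\leq CL^m(\log L)^{(\nu+m)/2}.
$$
The last step follows by integrating the bound $\Pr(M>x)\leq\min\{1,(L+1)^k\bPhi(x)\}$.

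\medskip
\noindent{\it Step 6: proof of part 4.} Let $m=1$. If $\tau>0$, then $p(s)\geq\min\{\Pr(T<0),\Pr(T>0)\}/2>0$ for all $s$. If $\tau<0$, then $T>|\tau|$. As $P(H_s)>0$ by \eqref{eq:half}, we must have $a(s)\leq u/|\tau|$, and so $p(s)\geq\E\bPhi(uT/|\tau|)>0$. In both cases $P(H_s)$ is bounded away from zero, and \eqref{eq:weight} holds with $\epsilon=1$. Steps 3 and 4 then apply with $L^m$ replaced by $1$. \qed

\subsection{Proof of Proposition \ref{pro:attain}}\label{ap:attain}

For $b\in[1,\infty)^m$ write $\pi(b)=b_1\cdots b_m$. The density $f$ is bounded above, and it is bounded away from zero on $(0,1]^m$. Hence
\begin{equation}\label{eq:corner}
\Pr(b^\top T\leq1)\geq\frac{c}{\pi(b)},\qquad \Pr(b_iT_i\leq x\text{ for all }i)\leq\frac{Cx^m}{\pi(b)},\quad x>0.
\end{equation}
Let $b$ be the componentwise maximum of $a(s)$ and $a(t)$. As $T>0$,
\begin{align*}
\{X(s)>1,\ X(t)>1,\ b^\top T\leq1\}&\subseteq\{Y(s)>0,\ Y(t)>0\}\\
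&\subseteq\{b_iT_i\leq|X(s)|+|X(t)|\text{ for all }i\}.
\end{align*}
Since $\rho\geq0$, it follows that $c/\pi(b)\leq p(s,t)\leq C/\pi(b)$. This includes the case $s=t$. Thus $r(s,t)$ lies within constant factors of
$$
\exp\Big[-\max\Big\{\sum_{i=1}^m(s_i-t_i)_+,\ \sum_{i=1}^m(t_i-s_i)_+\Big\}\Big].
$$
With $d=\sum_{i=1}^m|s_i-t_i|$, we obtain $ce^{-d}\leq r(s,t)\leq Ce^{-d/2}$. Proposition \ref{pro:signs} gives local dependence and \eqref{eq:attain}. Summing \eqref{eq:attain} gives the bound on $\bar\chi_L$. A grid in the first $m$ coordinates, with a sufficiently large fixed spacing, has pairwise $\chi<\eta$.

For the last assertion we may assume that $L$ is large, because $\theta(\spa_L)\geq1$. For $z\in\{\lceil L/2\rceil,\ldots,L\}^m$, let $A_z$ be the set of sites in $\spa_L$ whose first $m$ coordinates equal $z$. Put $M_z=\max_{s\in A_z}X(s)$ and $\pi_z=e^{z_1+\cdots+z_m}$. As $m<k$, the set $A_z$ has more than $L$ elements. Slepian's inequality compares $M_z$ with $\rho_0^{1/2}N_0+(1-\rho_0)^{1/2}\max_{1\leq j\leq L}N_j$, where the $N_j$ are independent and standard normal. For large $L$ it gives
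$$
\Pr(M_z\geq2x)\geq1/4,\qquad x=\{(1-\rho_0)\log L\}^{1/2}/2.
$$
Since $Y(s)\leq X(s)$, the second bound in \eqref{eq:corner} gives $\mu(s)\leq C\,\E N_+^{\nu+m}/\pi_z$ for $s\in A_z$.

The boxes
$$
Q_z=\{v:\ x/(em)<e^{z_i}v_i\leq x/m\text{ for all }i\}
$$
are disjoint. For large $L$ they lie in $(0,1]^m$, so that $P(Q_z)\geq cx^m/\pi_z$. If $T\in Q_z$ and $M_z\geq2x$, then $\max_{s\in A_z}W(s)\geq cx^\nu\pi_z$. Summing over these disjoint events, of which there are at least $(L/2)^m$, gives $\theta(\spa_L)\geq cL^mx^{\nu+m}$. \qed

\subsection{Proof of Theorem \ref{teo:short}}\label{ap:short}

Write $G_s=N_0+B(s)$, $\ell_s=\Var(G_s)=1+\gamma(s)$ and $d=\gamma(s-t)$. Then $T>1$, and $Y(s)>0$ if and only if $G_s>\ell_sT$. By Proposition \ref{pro:signs}, it is enough to prove that
\begin{equation}\label{eq:target}
ce^{-Cd}\leq r(s,t)\leq Ce^{-d/8}
\end{equation}
with absolute constants.

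Let $F(y)=\Pr(N>y^{1/2}T)$ for $y\geq1$. Then $F$ is decreasing and $p(s)=F(\ell_s)$. We use the bounds $\phi(x)/(2x)\leq\bPhi(x)\leq\phi(x)/x$ for $x\geq1$. The upper bound gives
$$
F(y)\leq Cy^{-1/2}\int_1^\infty e^{-yv^2/2}\,\der v\leq Cy^{-3/2}e^{-y/2}.
$$
The lower bound gives, for $y,b\geq1$,
\begin{equation}\label{eq:event}
\Pr(T\leq1+1/y,\ y^{1/2}N>y+b)\geq\frac{c\,y^{-3/2}e^{-y/2}}{1+b}\exp\left(-b-\frac{b^2}{2y}\right).
\end{equation}
The event in \eqref{eq:event} implies $N>y^{1/2}T$. Taking $b=1$, we conclude that
\begin{equation}\label{eq:F}
c\,y^{-3/2}e^{-y/2}\leq F(y)\leq C\,y^{-3/2}e^{-y/2},\qquad y\geq1.
\end{equation}

\medskip
\noindent{\it Upper bound.} Let $\ell=(\ell_s+\ell_t)/2$. The sum $G_s+G_t$ has variance $4\ell-d\geq4$, and it exceeds $2\ell T$ when $Y(s)$ and $Y(t)$ are both positive. Since $4\ell^2/(4\ell-d)\geq\ell+d/4$, the estimate \eqref{eq:F} gives
$$
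p(s,t)\leq F\left(\frac{4\ell^2}{4\ell-d}\right)\leq F(\ell+d/4)\leq Ce^{-d/8}F(\ell)\leq Ce^{-d/8}\max\{p(s),p(t)\}.
$$

\medskip
\noindent{\it Lower bound.} Assume that $\ell_s\leq\ell_t$, so that $r(s,t)=p(s,t)/p(s)$. As $\gamma$ is symmetric and subadditive,
$$
\ell_t\leq\ell_s+d,\qquad \Cov(G_s,G_t)=\frac{\ell_s+\ell_t-d}{2}\geq\max(1,\ \ell_t-d).
$$
If $d>\ell_s$, then $\ell_t\leq2d$. The covariance is positive, so Slepian's inequality gives
$$
r(s,t)\geq p(s,t)\geq\Pr(T\leq2)\,\bPhi(2\ell_s^{1/2})\,\bPhi(2\ell_t^{1/2})\geq ce^{-Cd}.
$$

If $d\leq\ell_s$, then $\ell_t\leq2\ell_s$. Write $G_t=\kappa G_s+Z$, where $\kappa=\Cov(G_s,G_t)/\ell_s\geq1/2$. The variable $Z$ is a zero-mean normal variable, possibly degenerate, and it is independent of $(G_s,T)$. Put $b=2d+4$, and consider the event
$$
\{T\leq1+1/\ell_s,\quad G_s>\ell_s+b,\quad Z\geq0\}.
$$
On this event $G_s>\ell_sT$, and
$$
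G_t>\kappa\ell_s+\kappa b\geq(\ell_t-d)+(d+2)\geq\ell_t(1+1/\ell_s)\geq\ell_tT.
$$
Hence $p(s,t)$ is at least the probability of the event. We have $\Pr(Z\geq0)\geq1/2$ and $b\leq6\ell_s$. By \eqref{eq:event} and \eqref{eq:F},
$$
p(s,t)\geq c\,p(s)\,(1+b)^{-1}e^{-4b}\geq c\,e^{-10d}\,p(s).
$$
This proves \eqref{eq:target}. \qed

\end{document}
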